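# A short proof of the oracle inequality for block thresholding at the universal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $N$ Gaussian blocks of fixed size $Q\ge2$ and $N$ large enough, Sardy obtained an oracle inequality for block soft thresholding at his finite sample universal threshold. We prove it by completing a square and evaluating one exact integral, without Stein's identity or the noncentral chi-square distribution. The proof applies to even and odd $Q$ and to every $N\ge e^{Q/2}$. The required sample size must in fact grow exponentially with $Q$.

For $N\ge\exp(e^Q)$, a variant of the argument covers smooth James-Stein thresholding with any shrinkage parameter $\nu\ge1$ and smoothness parameter $\gamma\ge1$, with a constant free of $\nu$.

Keywords: block thresholding, James-Stein estimator, oracle inequality, universal threshold

## 1 Introduction

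Donoho and Johnstone (1994) proved that soft thresholding a vector $Y\sim \mathrm N(\alpha,I_N)$ at $\sqrt{2\log N}$ has $\ell_2$-risk at most
$$
(2\log N+1)\Big(1+\sum_{n=1}^N\min(\alpha_n^2,1)\Big).
$$
The sum is the risk of an oracle that knows which entries to keep. Their method, which we retain, bounds each individual risk twice, once for a weak signal and once for a strong one. Cai (1999) gave an analogue for blockwise James-Stein thresholding. For blocks of fixed size $Q$, Sardy (n.d., Section 4) gave one for block soft thresholding at a threshold derived from extreme value theory. That theorem is our subject.

On the one hand, the risk of a block can be studied analytically. Sardy's proof integrates by parts in each coordinate and expands a noncentral chi-square probability in a series. It then applies Taylor's formula in the signal strength and estimates the resulting terms for even $Q$ and large $N$. The analyses of block soft thresholding by Donoho, Johnstone and Montanari (2013) and Johnstone (2019) also rest on Stein's unbiased risk estimate and the noncentral chi-square distribution.

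On the other hand, the loss can be bounded before taking expectations, as in Chesneau, Fadili and Starck (2010) and Klopp and Noskov (2026, Lemma C.1). These arguments are elementary, but they pay for the event that the noise exceeds *half* the threshold. At the universal threshold this event has probability $N^{-1/4+o(1)}$, whereas the theorem leaves room for only $O(N^{-1}\log N)$ per null block.

Our proof is of the second kind, but pays only for the excess of the noise over the *whole* threshold. The mean square of this excess is bounded by an exact integral, whose value is read off from the equation defining the threshold. The risk function is never computed or differentiated, and no asymptotic estimate is needed.

The two loss bounds we use have known sources. Inequality (8) is the basic inequality for convex penalized least squares with comparison vector zero (Koltchinskii, Lounici and Tsybakov, 2011; Bellec and Tsybakov, 2016, Lemma 1), followed by completing a square. Inequality (9) is the triangle inequality, used in the same way by Klopp and Noskov. Our contribution is to observe that, with Property 1 below, they give the whole theorem. Every step is proved here.

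Section 2 fixes the model, and Section 3 establishes what is needed about the threshold. Section 4 states the oracle inequality, and Section 5 extends it to smooth James-Stein thresholding. The two theorems are proved in the appendices.

## 2 The block thresholding estimators

The data are
$$
Y_n=\alpha_n+\epsilon_n\in\mathbb R^Q,\qquad \epsilon_n\overset{\text{i.i.d.}}{\sim}\mathrm N(0,I_Q),\qquad n=1,\dots,N,
$$
and $|\cdot|$ is the Euclidean norm. The smooth James-Stein estimator (Sardy, n.d., 2012) with threshold $t>0$ is $\hat\alpha^{t,\nu,\gamma}=(\hat\alpha_1,\dots,\hat\alpha_N)$, where
$$
\hat\alpha_n=\Big(1-\frac{t^\nu}{|Y_n|^\nu}\Big)_+^{\gamma}\,Y_n \tag{1}
$$
and $\hat\alpha_n=0$ if $Y_n=0$. Block soft thresholding is the case $\nu=\gamma=1$. The risk of an estimator, and that of the oracle which keeps or discards each block, are
$$
R(\hat\alpha,\alpha)=\sum_{n=1}^N \mathrm E|\hat\alpha_n-\alpha_n|^2,
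\qquad
R^*(\alpha)=\sum_{n=1}^N\min(|\alpha_n|^2,Q).
$$

## 3 Universal threshold

Let
$$
f(x)=\frac{(x/2)^{Q/2-1}e^{-x/2}}{2\,\Gamma(Q/2)}
$$
be the density of $|\epsilon_n|^2$. Sardy's normalizing constant $d=d_N(Q)$ is the largest solution of
$$
d=2\log N-2\log\Gamma(Q/2)+(Q-2)\log(d/2),
\qquad\text{that is,}\qquad 2f(d)=\frac1N. \tag{2}
$$
(For $Q>2$ there is a second solution, which tends to zero as $N\to\infty$ and plays no role.) His finite sample and asymptotic universal thresholds are given by
$$
\tilde\lambda_{N,Q}^2=d+2\log\log N,\qquad
\lambda_{N,Q}^2=2\log N+Q\log\log N-2\log\Gamma(Q/2). \tag{3}
$$
The estimator uses the first and the oracle inequality is stated with the second. From now on $t=\tilde\lambda_{N,Q}$.

**Property 1.** If $Q\ge2$ and $N\ge e^{Q/2}$, then $d$ exists,
$$
Q\le d\le t^2\le \frac Q2\,\lambda_{N,Q}^2, \tag{4}
$$
and
$$
\int_d^\infty(x-Q)f(x)\,\mathrm dx=\frac dN. \tag{5}
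$$

**Proof:** The bound $\Gamma(a)\le a^{a-1}$ holds at $a=1$ and $a=3/2$, and passes from $a$ to $a+1$. Hence $2f(Q)\ge e^{-Q/2}\ge1/N$. Since $f$ vanishes at infinity, $d$ exists and $d\ge Q$. Next, $d\le t^2$ because $\log N\ge1$. By (2), (3), $\log x\le x$ and $2\log N\ge Q$,
$$
t^2-\lambda_{N,Q}^2=(Q-2)\log\frac{d}{2\log N}\le(Q-2)\frac{t^2}{Q},
$$
which rearranges to the last inequality in (4). Finally, $(x-Q)f(x)$ is the derivative of $-2xf(x)$, so the integral in (5) equals $2d\,f(d)=d/N$. ∎

## 4 Oracle inequality

The following statement is Sardy's theorem, with the explicit sample size $N_0(Q)=\lceil e^{Q/2}\rceil$.

**Theorem 1:** Let $Q\ge2$, $N\ge e^{Q/2}$ and $t=\tilde\lambda_{N,Q}$. For every $\alpha\in(\mathbb R^Q)^N$, block soft thresholding satisfies
$$
R(\hat\alpha^{t,1,1},\alpha)\le\Big(2+\frac{2t^2}{Q}\Big)\big(Q+R^*(\alpha)\big)\le\big(Q+\lambda_{N,Q}^2\big)\big(Q+R^*(\alpha)\big). \tag{6}
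$$

**Proof:** See Appendix A.

Sardy left open the size of the least valid $N_0(Q)$. Its logarithm is of exact order $Q$ as $Q\to\infty$. Theorem 1 gives the upper bound. In the other direction, for $3\le N\le e^{Q/20}$ Stirling's formula gives
$$
Q+\lambda_{N,Q}^2\le(2.1-\log10)\,Q+O(\log Q).
$$
This is negative for large $Q$, so the right side of (6) cannot then bound a risk.

Under the assumptions of Theorem 1, the first constant in (6) can also be halved:
$$
R(\hat\alpha^{t,1,1},\alpha)\le\big(1+t^2/Q\big)\big(Q+R^*(\alpha)\big). \tag{7}
$$
This refinement is not needed for Theorem 1. It is proved in the remark closing Appendix A.

## 5 Extension to the smooth James-Stein estimator

Sardy (2012, Theorem 4 of the arXiv version) later treated all $\nu,\gamma\ge1$, with a constant that increases in both parameters. Bounding the loss directly works here too. It removes the dependence on $\nu$, although we then require a much larger sample size than in Theorem 1.

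**Theorem 2:** Let $Q\ge2$, $N\ge\exp(e^Q)$ and $t=\tilde\lambda_{N,Q}$. For all $\nu\ge1$, $\gamma\ge1$ and $\alpha\in(\mathbb R^Q)^N$, the estimator (1) satisfies
$$
R(\hat\alpha^{t,\nu,\gamma},\alpha)\le\big(2+\gamma^2\lambda_{N,Q}^2\big)\big(Q+R^*(\alpha)\big).
$$

**Proof:** See Appendix B.

## 6 Conclusion

The oracle inequality follows from two deterministic bounds that separate the signal from the noise. The distribution of the noise enters only through $\mathrm E|\epsilon_n|^2=Q$ and the integral (5). The implicit definition of the threshold helps, since it prescribes the value of the density that appears in that integral. We have not determined the exact exponential growth rate of $N_0(Q)$.

## A Oracle inequality

Fix a block and drop the index $n$. Write $Y=|Y|u$ with $|u|=1$, and put $s=(|Y|-t)_+$. Then $\hat\alpha=su$ and $s|Y|=s^2+st$. Since $\alpha=Y-\epsilon$,
$$
\begin{aligned}
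|\hat\alpha-\alpha|^2-|\alpha|^2
&=s^2-2s\,u^T(Y-\epsilon)\\
&=2s\,(u^T\epsilon-t)-s^2\;\le\;(|\epsilon|-t)_+^2 ,
\end{aligned}\tag{8}
$$
where the last step is $2sw-s^2\le w^2$ with $w=(|\epsilon|-t)_+$. Also $|\hat\alpha-Y|\le t$, so
$$
|\hat\alpha-\alpha|^2\le(|\epsilon|+t)^2\le2|\epsilon|^2+2t^2. \tag{9}
$$

Because $Q\le d\le t^2$,
$$
(|\epsilon|-t)_+^2\le(|\epsilon|^2-t^2)_+\le(|\epsilon|^2-Q)\,1_{\{|\epsilon|^2>d\}},
$$
and the right side has mean $d/N$ by (5). Put $K=2+2t^2/Q$, so that $K\ge1$ and $d\le KQ$. Taking expectations in (8) and (9) gives
$$
\mathrm E|\hat\alpha-\alpha|^2\le\min\Big(|\alpha|^2+\frac dN,\;KQ\Big)\le K\Big(\frac QN+\min(|\alpha|^2,Q)\Big). \tag{10}
$$
Summing over the $N$ blocks proves the first inequality in (6). The second holds because $K\le2+\lambda_{N,Q}^2$ by (4), and $Q\ge2$. ∎

**Remark.** To obtain (7), replace (9) by the known risk bound $Q+t^2$ (Johnstone, 2019; see Oymak and Hassibi, 2016, for general convex penalties). Here is a proof of that bound. Let $p(y)$ be the projection of $y$ on the ball of radius $t$ centred at zero. By the Cauchy-Schwarz inequality,
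$$
\epsilon^T\big(p(Y)-p(\alpha)\big)\ge\big(|Y|-|\alpha|\big)\big(|p(Y)|-|p(\alpha)|\big)\ge0 .
$$
As $\mathrm E\epsilon=0$, we get $\mathrm E\,\epsilon^Tp(Y)\ge0$, and so $\mathrm E|\hat\alpha-\alpha|^2=\mathrm E|\epsilon-p(Y)|^2\le Q+t^2$. Thus (10) holds with $K=1+t^2/Q$.

## B Oracle inequality for smooth James-Stein thresholding

Fix a block again and put $K=2+2\gamma^2t^2/Q$. Write (1) as $\hat\alpha=cY$, where $0\le c\le1$ and $c=0$ if $|Y|\le t$. Since $\nu,\gamma\ge1$, Bernoulli's inequality gives, for $Y\ne0$,
$$
c\ge(1-t/|Y|)_+^\gamma\ge1-\gamma t/|Y|.
$$
Hence $|\hat\alpha-Y|\le\gamma t$ and, as in (9), $\mathrm E|\hat\alpha-\alpha|^2\le KQ$.

For the other bound, convexity gives
$$
|\hat\alpha-\alpha|^2=|c\epsilon-(1-c)\alpha|^2\le|\alpha|^2+|\epsilon|^2\,1_{\{|Y|>t\}} .
$$
If $|Y|>t$ and $|\epsilon|^2\le d$, then
$$
|\alpha|>t-\sqrt d\ge\frac{t^2-d}{2t}=\frac{\log\log N}{t}\ge\frac Qt .
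$$
Therefore $1_{\{|Y|>t\}}\le1_{\{|\epsilon|^2>d\}}+t^2|\alpha|^2/Q^2$, and
$$
\mathrm E|\hat\alpha-\alpha|^2\le\Big(1+\frac{t^2}{Q}\Big)|\alpha|^2+\int_d^\infty xf(x)\,\mathrm dx .
$$
From (2), $d\ge Q$ and $\Gamma(Q/2)\le(Q/2)^{Q/2-1}$ we get $d\ge2\log N\ge2Q$. So $x\le2(x-Q)$ for $x\ge d$, and by (5) the integral is at most $2d/N\le KQ/N$.

The two bounds together give
$$
\mathrm E|\hat\alpha-\alpha|^2\le K\Big(\frac QN+\min(|\alpha|^2,Q)\Big).
$$
Sum over the blocks and use $K\le2+\gamma^2\lambda_{N,Q}^2$, which follows from (4). ∎

## References

Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics* 27, 898–924.

Chesneau, C., Fadili, J. and Starck, J.-L. (2010). Stein block thresholding for image denoising. *Applied and Computational Harmonic Analysis* 28. arXiv:0809.3486.

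Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Donoho, D. L., Johnstone, I. M. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory* 59. arXiv:1111.1041.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* 39, 2302–2329.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics* 16. arXiv:1305.2714.

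Sardy, S. (n.d.). Generalized and smooth James-Stein model selection. Archive ouverte UNIGE, unige:12040.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association* 107. arXiv:1110.1012.
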